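# A Johnson–Lindenstrauss Lemma for Bregman Divergences with Applications to Hard and Soft Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

*Random projections* reduce the dimension of a data set while preserving its Euclidean distances and the cost of every K-Means clustering. Non-quadratic Bregman divergences are asymmetric and hence not squared Hilbert distances, so these guarantees do not apply to them.

We prove that an ordinary Gaussian projection preserves *every* $\mu$-similar Bregman divergence, provided that the convex generator is allowed to change. After $n$ points are projected to $\mathcal O(\mu^{-2}\varepsilon^{-2}\log^3 n)$ dimensions, a well-conditioned Bregman divergence on the target space reproduces all pairwise divergences up to a factor $1\pm\varepsilon$. For divergences defined on all of $\mathbb R^d$, projecting the gradients as well lowers the dimension to $\mathcal O(\mu^{-1}\varepsilon^{-2}\log^3 n)$, which we show is optimal up to logarithmic factors. For clustering with $k$ centers, $\mathrm{poly}(1/\mu\varepsilon)\log^3 k$ dimensions suffice to preserve the cost of every hard and every soft clustering, regardless of the number of points.

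## 1 INTRODUCTION

A data set can be large because it has many points or because it has many features. For K-Means, both difficulties can be removed. Coresets reduce the number of points, and the lemma of Johnson and Lindenstrauss (1984) reduces the dimension. A random projection to $\mathcal O(\varepsilon^{-2}\log n)$ dimensions preserves all distances, and $\mathcal O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions preserve the cost of every partition into $k$ clusters (Makarychev et al., 2019).

Bregman divergences extend K-Means to other loss functions and, in the soft version, to exponential family mixtures (Banerjee et al., 2005). Lucic, Bachem and Krause (2016) carried the first reduction over to this setting: one sampling scheme yields coresets for hard and soft clustering with all $\mu$-similar divergences. It is natural to ask whether the second reduction carries over too.

Replacing the divergence by a squared Euclidean distance loses a factor $1/\mu$ in accuracy. Projecting points and gradients separately seems more promising, because a Bregman divergence is built from their inner products. However, the projected gradients are in general not the gradients of any convex function, even for points on a circle (Section 3.1). We show that this defect can always be repaired, at all length scales at once.

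**Our contributions.** We:

- prove a Johnson–Lindenstrauss lemma for all $\mu$-similar Bregman divergences, with a linear map and a target dimension that depends neither on the original dimension nor on the spread of the data,
- show that a dimension polylogarithmic in $k$ preserves all hard and soft clustering costs, with no additive error,
- give a lower bound that determines the dependence on $\mu$ and $\varepsilon$, for arbitrary embeddings, up to logarithmic factors.

## 2 BACKGROUND

We write $a\lesssim b$ if $a\le Cb$. The letters $C$ and $c$, when used as constants, are positive and absolute.

**Bregman divergence.** Let $\mathcal K\subseteq\mathbb R^d$ be convex with non-empty interior (otherwise pass to its affine hull). Let $\phi:\mathcal K\to\mathbb R$ be convex and continuously differentiable, and write $g_p=\nabla\phi(p)$. The divergence with *generator* $\phi$ is
$$d_\phi(p,q)=\phi(p)-\phi(q)-\langle g_q,p-q\rangle .$$
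Two identities follow by expansion. The first is
$$d_\phi(p,q)=d_\phi(p,a)+d_\phi(a,q)+\langle g_a-g_q,p-a\rangle. \tag{1}$$
The second states that, if $\bar x$ is the mean of points $x_i$ with weights $\eta_i$, then
$$\sum_i\eta_i\,d_\phi(x_i,q)=\sum_i\eta_i\,d_\phi(x_i,\bar x)+\Big(\sum_i\eta_i\Big)d_\phi(\bar x,q). \tag{2}$$

**Definition 1 (Ackermann and Blömer, 2009)** *The divergence $d_\phi$ is $\mu$-similar if, for some positive definite $A$ and all $p,q\in\mathcal K$,*
$$\mu\,(p-q)^TA(p-q)\le d_\phi(p,q)\le (p-q)^TA(p-q).$$

We change coordinates by $x\mapsto A^{1/2}x$ and assume $A=I$ throughout. Both $\phi$ and $\|\cdot\|^2-\phi$ are then convex, so $\nabla\phi$ is 2-Lipschitz. Thus
$$\|g_p-g_q\|\le2\|p-q\|,\qquad \|g_p-g_q\|^2\le\kappa\, d_\phi(p,q), \tag{3}$$
where $\kappa=4/\mu$ always works. If $\mathcal K=\mathbb R^d$, the standard co-coercivity inequality for smooth convex functions allows $\kappa=4$, and we use this value. It also covers the usual separable examples on a cube, such as relative entropy and the Itakura–Saito distance, since each coordinate function can be continued quadratically to $\mathbb R$.

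**Random projections.** A *Gaussian projection* is a $t\times d$ matrix $G$ with independent $\mathcal N(0,1/t)$ entries.

**Definition 2** *$G$ is $\delta$-accurate on a finite set $Z\subseteq\mathcal K$ if*
$$|\langle Gw,Gw'\rangle-\langle w,w'\rangle|\le\delta\|w\|\|w'\|$$
*whenever each of $w,w'$ has the form $p-q$ or $g_p-g_q$ with $p,q\in Z$.*

By the usual Gaussian tail bound, polarization and a union bound, for $\delta\le1/2$,
$$\Pr[G\text{ is not }\delta\text{-accurate on }Z]\le C|Z|^4e^{-c\delta^2t}. \tag{4}$$

## 3 DIMENSION REDUCTION FOR BREGMAN DIVERGENCES

We want the reduced instance to be of the same kind as the original one, so that algorithms for $\mu$-similar divergences still apply to it.

**Definition 3** *A differentiable function $f$ on a Euclidean space is admissible if, for all $y,z$,*
$$\tfrac{\mu}{16}\|y-z\|^2\le d_f(y,z)\le3\kappa\|y-z\|^2.$$

An admissible function generates a $(\mu/48\kappa)$-similar divergence. For $\kappa=4$, only a constant factor in $\mu$ is lost.

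### 3.1 Construction

The obvious attempt is to look for a generator $f$ with $\nabla f(Gp)=Gg_p$. To see why it fails, take $\phi(a,b)=a^2+b^2/2$ and let $x_1,\dots,x_n$ be equally spaced on the unit circle. Around the cycle, $\sum_id_\phi(x_{i+1},x_i)=\mathcal O(1/n)$. In the corresponding sum for $f$, the function values cancel and leave
$$-\sum_i\langle Gg_{x_i},G(x_{i+1}-x_i)\rangle=-\pi\,(G^TG)_{12}+\mathcal O(\|G\|^2/n).$$
The entry $(G^TG)_{12}$ has order $t^{-1/2}$, so this attempt needs $t=\Omega(n^2)$. The error grows with the area enclosed by the cycle, while the allowed error is a sum of squared edge lengths.

We therefore add a slowly varying vector field to the projected gradients.

**Definition 4** *A $\gamma$-correction for $G$ on $Z$ consists of numbers $v_p$ and vectors $u_p\in\mathbb R^t$, $p\in Z$, such that, with $h_p=Gg_p+u_p$, all $p,q\in Z$ satisfy*
$$\big|v_p-v_q-\langle h_q,G(p-q)\rangle-d_\phi(p,q)\big|\le\gamma\|p-q\|^2,\qquad\|u_p-u_q\|\le\gamma\|p-q\|.$$

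---
**Algorithm 1** Bregman projection

**Require:** $\mathcal X$, $\phi$, $\varepsilon$, $t$
1. Draw a Gaussian projection $G$.
2. Find an $(\varepsilon\mu)$-correction for $G$ on $\mathcal X$.
3. Let $f$ be the largest admissible function with $f(Gp)=v_p$ and $\nabla f(Gp)=h_p$ for all $p\in\mathcal X$.
4. **return** $G$, $f$
---

Step 2 is a second-order cone program with $\mathcal O(n^2)$ constraints. Evaluating $f$ is a convex quadratic program in $n$ variables, given explicitly in (8). The matrix $G$ is drawn without looking at the data, whereas $f$ depends on the data.

### 3.2 Analysis

**Theorem 1** *Let $\varepsilon\in(0,1/4)$, let $d_\phi$ be $\mu$-similar on $\mathcal K$, and let $\mathcal X\subseteq\mathcal K$ consist of $n\ge2$ points. Let $G$ be a Gaussian projection and consider either of the following settings:*

*(a) $t\ge C\,\dfrac{\log^3n}{\mu^2\varepsilon^2}$ and $\Pi(p)=Gp$;*

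*(b) $t\ge C\,\dfrac{\kappa\log^3n}{\mu\varepsilon^2}$ and $\Pi(p)=(Gp,\ \kappa^{-1/2}Gg_p)$.*

*With probability at least $1-1/n$ there is an admissible $f$ such that, for all $p,q\in\mathcal X$,*
$$(1-\varepsilon)\,d_\phi(p,q)\le d_f(\Pi(p),\Pi(q))\le(1+\varepsilon)\,d_\phi(p,q). \tag{5}$$
*In setting (a), Algorithm 1 returns such an $f$.*

The heart of the proof is a deterministic statement, which shows that Step 2 is feasible.

**Lemma 1** *If $G$ is $\delta$-accurate on $Z$ and $\delta\le1/2$, then $G$ has a $(C\delta\ln|Z|)$-correction on $Z$.*

Both results are proved in Section B. At each length scale, we blur a location with Gaussian noise and assign it softly to the data points. The correction is an explicit sum, over scales, of bilinear expressions in these assignments. The contribution of a scale is bounded by the normalized error of denoising at that scale. The relation between mutual information and estimation error bounds the total of these errors by $\mathcal O(\log n)$, however many scales there are.

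## 4 DIMENSION REDUCTION FOR HARD AND SOFT CLUSTERING

### 4.1 Preserving all clusterings

Let $\mathcal X=(x_1,\dots,x_n)$. An *assignment* is a non-negative $n\times k$ matrix $\eta$ whose rows sum to one. Hard clusterings are the assignments with entries in $\{0,1\}$. Ignoring empty clusters, put
$$n_j=\sum_i\eta_{ij},\qquad c_j=\frac1{n_j}\sum_i\eta_{ij}x_i,\qquad \mathrm{cost}_\phi(\mathcal X,\eta)=\sum_{i,j}\eta_{ij}\,d_\phi(x_i,c_j).$$

**Theorem 2** *Let $\varepsilon\in(0,1/4)$ and $k\in\mathbb N$, let $d_\phi$ be $\mu$-similar on $\mathcal K$, and let $\mathcal X\subseteq\mathcal K$ be finite. Let $G$ be a Gaussian projection with*
$$t\ge C\Big(\frac{\kappa}{\mu\varepsilon}\Big)^5\log^3\frac{k}{\mu\varepsilon}.$$
*With probability at least $0.9$ there is an admissible $f$ on $\mathbb R^t$ such that every assignment $\eta$ satisfies*
$$|\mathrm{cost}_f(G\mathcal X,\eta)-\mathrm{cost}_\phi(\mathcal X,\eta)|\le\varepsilon\,\mathrm{cost}_\phi(\mathcal X,\eta).$$

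The proof is in Section C. We apply Lemma 1 to a set of *landmarks*, whose size is independent of $n$ and $d$ and which approximates all possible centroids. We then use the remaining freedom in $f$ to match the total contribution of the other points.

### 4.2 Estimation for exponential family mixtures

The soft clustering cost of weights $w_j$ and centers $\theta_j$ is
$$-\sum_i\ln\sum_jw_je^{-d_\phi(x_i,\theta_j)}=\min_\eta\sum_{i,j}\eta_{ij}\Big(d_\phi(x_i,\theta_j)+\ln\frac{\eta_{ij}}{w_j}\Big). \tag{6}$$
When $\phi$ is dual to a regular exponential family, this is the negative log-likelihood of the mixture, up to a term that does not involve the parameters (Banerjee et al., 2005).

**Corollary 1** *On the event of Theorem 2, take an $\alpha$-approximate solution of hard or soft clustering for $(G\mathcal X,d_f)$, and let $\eta$ be its optimal assignment. Then the centers $c_j$, with weights $n_j/n$ in the soft case, form an $\alpha\frac{1+\varepsilon}{1-\varepsilon}$-approximate solution for $(\mathcal X,d_\phi)$.*

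**Proof** Fix $\eta$. By (2), the sum on the right of (6) is minimized by $\theta_j=c_j$ and $w_j=n_j/n$. Its minimum is
$$\mathrm{cost}_\phi(\mathcal X,\eta)+\sum_{i,j}\eta_{ij}\ln\frac{n\eta_{ij}}{n_j}.$$
The second term is non-negative and is the same in both spaces. In the hard case it is absent. Hence the two problems minimize functions of $\eta$ that agree up to a factor $1\pm\varepsilon$. ∎

A mixture can therefore be fitted in $\mathbb R^t$ and lifted by one M-step. The reduced generator need not itself come from an exponential family.

## 5 LOWER BOUNDS

The next result applies to arbitrary maps $\Pi$ into $\mathbb R^t$ and arbitrary generators $f$, admissible or not. It is proved in Section D.

**Theorem 3** *Let $\varepsilon\in(0,1/4)$.*

*(a) For $\mu\in(0,1]$ and $n\ge1/(\mu\varepsilon^2)$, there are a $\mu$-similar divergence on $\mathbb R^n$ and $2n$ points for which (5) forces*
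$$t+2\ge\frac{c\log n}{\mu\varepsilon^2\log(1/\mu\varepsilon^2)}.$$

*(b) For relative entropy on $[n^{-2},1]^n$, there are $2n$ points for which (5) forces $t=\Omega(n)$.*

For $\kappa=4$, Theorem 1(b) is thus optimal up to logarithmic factors. A polynomial dependence on $1/\mu$ is unavoidable even for relative entropy.

## 6 OTHER RELATED WORK

Random projections for K-Means were analyzed by Boutsidis et al. (2010), Cohen et al. (2015) and Makarychev et al. (2019). Bhattacharya et al. (2009) reduce dimension for Mahalanobis distances and show that relative entropy has no low-distortion embedding into a metric space. Abdullah et al. (2016) prove a Johnson–Lindenstrauss lemma for the Jensen–Shannon, Hellinger and symmetrized $\chi^2$ divergences, using the fact that these are squared Hilbert distances. We know of no earlier $(1\pm\varepsilon)$ dimension reduction for general $\mu$-similar divergences. Guha et al. (2007) rule out small turnstile sketches for many information divergences. This does not conflict with our results, since $f$ is built with access to the data.

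Our proofs borrow several ideas. The telescoping sum in Lemma 4 is modeled on sewing and reconstruction arguments (Gubinelli, 2004; Hairer, 2014). Sharing one logarithmic budget among all scales is in the spirit of measured descent (Krauthgamer et al., 2005). Lemma 2 is a form of the smooth convex interpolation theorem (Taylor et al., 2017; Azagra et al., 2018). The landmarks combine the rings of Chen (2009) with the sampling argument of Inaba et al. (1994).

## 7 CONCLUSION

Gaussian projections preserve the geometry of every $\mu$-similar Bregman divergence in polylogarithmic dimension, together with the associated hard and soft clustering problems. We have not determined the exact power of the logarithm: the upper bound has $\log^3n$ and the lower bound has $\log n$. It also remains open whether a linear map can achieve the optimal dependence on $\mu$.

# A BACKGROUND

**Theorem 4 (Guo et al., 2005)** *Let $Y$ be a random vector with finite second moment and let $\xi$ be an independent standard Gaussian vector. The function $\mathrm{mmse}(s)=\mathbb E\|Y-\mathbb E[Y\mid\sqrt sY+\xi]\|^2$ is non-increasing, and*
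$$\tfrac{d}{ds}I(Y;\sqrt sY+\xi)=\tfrac12\mathrm{mmse}(s).$$

In particular, if $Y$ takes at most $n$ values, then $\int_0^\infty\mathrm{mmse}(s)\,ds\le2\ln n$.

**Lemma 2** *Consider finitely many triples $(y_i,v_i,h_i)$ and put $E_{ij}=v_i-v_j-\langle h_j,y_i-y_j\rangle$. Suppose there are numbers $D_{ij}\ge0$ with*
$$E_{ij}\ge\tfrac34D_{ij},\qquad\mu\|y_i-y_j\|^2\le4D_{ij},\qquad\|h_i-h_j\|\le\big(\sqrt{2\kappa}+\tfrac12\big)\sqrt{D_{ij}}. \tag{7}$$
*Then the admissible functions with $f(y_i)=v_i$ and $\nabla f(y_i)=h_i$ for all $i$ form a non-empty convex set. This set has a pointwise largest element $f^+$ and a pointwise smallest element $f^-$.*

**Proof** Convexity of the set is clear. Put $m=\mu/16$, $M=3\kappa-m\ge2\kappa$ and $\tilde h_i=h_i-2my_i$. Define
$$T_i(y)=v_i-m\|y_i\|^2+\langle\tilde h_i,y-y_i\rangle,\qquad P_i(y)=T_i(y)+M\|y-y_i\|^2.$$
By (7) and $\kappa\ge4$, we have $\|\tilde h_i-\tilde h_j\|\le(\sqrt{2\kappa}+\frac34)\sqrt{D_{ij}}\le2\sqrt{\kappa D_{ij}}$. Therefore
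$$\min_y\,(P_i-T_j)(y)=E_{ij}-m\|y_i-y_j\|^2-\frac{\|\tilde h_i-\tilde h_j\|^2}{4M}\ge\Big(\frac34-\frac14-\frac12\Big)D_{ij}=0.$$

Complete the square to write $P_i(y)=M\|y-a_i\|^2+\beta_i$. Minimizing over probability vectors $\alpha$, set
$$F(y)=\min_\alpha\Big\{M\Big\|y-\sum_i\alpha_ia_i\Big\|^2+\sum_i\alpha_i\beta_i\Big\},\qquad f^+=F+m\|\cdot\|^2. \tag{8}$$
The function $F$ is convex, as a partial minimum of a jointly convex function. The function $M\|\cdot\|^2-F$ is convex, as a maximum of affine functions. So $F$ is differentiable and $f^+$ is admissible.

Every convex function lying below all $P_i$ lies below $F$. This is Jensen's inequality at the points $a_i+y-\sum_l\alpha_la_l$. Hence $T_j\le F\le P_j$, which shows that $f^+$ interpolates the data. If $f$ is any admissible interpolant, then $f-m\|\cdot\|^2$ is convex and lies between $T_j$ and $P_i$ for all $i,j$. Hence $f\le f^+$.

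This construction used only the inequalities $T_j\le P_i$, which hold whenever an admissible interpolant exists. The map $f\mapsto(m+3\kappa)\|\cdot\|^2-f$ is an order-reversing involution of the admissible functions. Applying the construction to the reflected data gives $f^-$. ∎

Suppose $G$ is $\frac12$-accurate on $Z$ and $\gamma\le\mu/4$. By (3), the triples $(Gp,v_p,h_p)$ of any $\gamma$-correction satisfy (7) with $D_{pq}=d_\phi(p,q)$.

# B ANALYSIS OF ALGORITHM 1

In Sections B.1 and B.2, $y_1,\dots,y_n$ are distinct points of a Euclidean space and $n\ge2$. We put $r_\ell=2^{-\ell}$, let $\xi$ be a standard Gaussian vector, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$.

## B.1 Denoising at all scales

**Lemma 3** *For every $N$ there are measurable maps $S_{-N},\dots,S_N$ from the space to the probability vectors in $\mathbb R^n$ such that the numbers*
$$m_\ell(j)=r_\ell^{-2}\;\mathbb E\sum_aS_\ell(y_j+r_\ell\xi)_a\,\|y_a-y_j\|^2$$
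*satisfy $\sum_\ell m_\ell(j)\le6\ln n$ for every $j$.*

**Proof** Let $\pi$ be a probability vector, and let $Y=y_j$ with probability $\pi_j$. Take $S_\ell(z)$ to be the posterior distribution of the index given $Y+r_\ell\xi=z$. Given the observation, $Y$ and a posterior sample are independent and identically distributed. Hence
$$\sum_j\pi_jm_\ell(j)=2\cdot4^\ell\,\mathrm{mmse}(4^\ell)\le\frac83\int_{4^{\ell-1}}^{4^\ell}\mathrm{mmse}(s)\,ds.$$
By Theorem 4, the sum over $\ell$ is at most $\frac{16}3\ln n$.

As the maps $S_\ell$ vary, the vectors $R=(\sum_\ell m_\ell(j))_j$ form a convex subset of $\mathbb R^n$. Suppose this set missed $\{R:R_j<6\ln n\text{ for all }j\}$. A separating hyperplane would give a probability vector $\pi$ with $\langle\pi,R\rangle\ge6\ln n$ for all achievable $R$. This contradicts the previous paragraph. ∎

## B.2 Constructing the correction

**Lemma 4** *Let $\Omega$ be a bilinear form on $\mathbb R^n$ such that, for all indices,*
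$$|\Omega(e_a-e_b,\,e_{a'}-e_{b'})|\le\|y_a-y_b\|\,\|y_{a'}-y_{b'}\|.$$
*Then there are numbers $\psi_i$ and vectors $u_i$ such that, for all $i,j$,*
$$\big|\Omega(e_j,e_i-e_j)-(\psi_i-\psi_j)-\langle u_j,y_i-y_j\rangle\big|\lesssim\ln n\cdot\|y_i-y_j\|^2,$$
$$\|u_i-u_j\|\lesssim\ln n\cdot\|y_i-y_j\|.$$

**Proof** On vectors $\nu\in\mathbb R^n$ with coordinate sum zero, define the transport norm
$$\|\nu\|_W=\min\Big\{\sum_{a,b}|c_{ab}|\,\|y_a-y_b\|\ :\ \nu=\sum_{a,b}c_{ab}(e_a-e_b)\Big\}.$$
Then $|\Omega(\nu,\nu')|\le\|\nu\|_W\|\nu'\|_W$. Also, $\|\nu\|_W\le\sum_a|\nu_a|\|y_a-y_j\|$ for every $j$.

*Step 1: smooth assignments.* Fix a large $N$, take the maps of Lemma 3, and put
$$\lambda^\ell(y)=\mathbb E\,S_\ell(y+r_\ell\xi).$$
This is a smooth map into the probability vectors. By Cauchy–Schwarz,
$$\|\lambda^\ell(y_j)-e_j\|_W\le r_\ell\sqrt{m_\ell(j)}. \tag{9}$$
We claim that, for unit vectors $w,w'$ and $\|y-y_j\|\le2r_\ell$,
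$$\|\partial_w\lambda^\ell(y)\|_W\lesssim\sqrt{m_\ell(j)},\qquad\|\partial_w\partial_{w'}\lambda^\ell(y)\|_W\lesssim\sqrt{m_\ell(j)}\,/\,r_\ell. \tag{10}$$
Let $p_y$ be the density of $y+r_\ell\xi$, and let $\partial$ denote either derivative with respect to $y$. By Cauchy–Schwarz,
$$\|\partial\lambda^\ell(y)\|_W\le\int\sum_aS_\ell(z)_a\|y_a-y_j\|\,|\partial p_y(z)|\,dz\le r_\ell\sqrt{m_\ell(j)}\,\Big(\int\frac{(\partial p_y)^2}{p_{y_j}}\Big)^{1/2}.$$
To bound the last integral, translate and rescale so that $y_j=0$ and $r_\ell=1$. Then $p_y^2/p_0=e^{\|y\|^2}p_{2y}$, so the two integrals are
$$e^{\|y\|^2}\,\mathbb E\langle\xi+y,w\rangle^2\quad\text{and}\quad e^{\|y\|^2}\,\mathbb E\big(\langle\xi+y,w\rangle\langle\xi+y,w'\rangle-\langle w,w'\rangle\big)^2.$$
For $\|y\|\le2$, both are bounded by an absolute constant. Scaling back proves (10).

*Step 2: the construction.* For $-N\le\ell<N$, define functions of $y$ by
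$$\Delta^\ell=\lambda^{\ell+1}-\lambda^\ell,\qquad\psi^\ell=\Omega(\lambda^\ell,\Delta^\ell),$$
$$\langle u^\ell,w\rangle=\Omega(\Delta^\ell,\partial_w\lambda^{\ell+1})-\Omega(\partial_w\lambda^\ell,\Delta^\ell)\quad\text{for all }w.$$
A subscript $i$ denotes evaluation at $y_i$. Set $\psi_i=\sum_\ell\psi_i^\ell$ and $u_i=\sum_\ell u_i^\ell$.

Fix $i\ne j$. From now on, let $w=y_i-y_j$ and $\rho=\|w\|$. Put
$$\beta_\ell=\Omega(\lambda_j^\ell,\lambda_i^\ell-\lambda_j^\ell),\qquad R_\ell=\beta_{\ell+1}-\beta_\ell-(\psi_i^\ell-\psi_j^\ell)-\langle u_j^\ell,w\rangle.$$
Bilinearity gives
$$\beta_{\ell+1}-\beta_\ell=\Omega(\Delta_j^\ell,\lambda_i^{\ell+1}-\lambda_j^{\ell+1})+\Omega(\lambda_j^\ell,\Delta_i^\ell-\Delta_j^\ell),$$
$$\psi_i^\ell-\psi_j^\ell=\Omega(\lambda_i^\ell-\lambda_j^\ell,\Delta_i^\ell)+\Omega(\lambda_j^\ell,\Delta_i^\ell-\Delta_j^\ell).$$
The last terms cancel, and all remaining arguments of $\Omega$ have coordinate sum zero:
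$$R_\ell=\Omega(\Delta_j^\ell,\lambda_i^{\ell+1}-\lambda_j^{\ell+1})-\Omega(\lambda_i^\ell-\lambda_j^\ell,\Delta_i^\ell)-\langle u_j^\ell,w\rangle. \tag{11}$$
In terms of the Taylor remainders $T^\ell=\lambda_i^\ell-\lambda_j^\ell-\partial_w\lambda^\ell(y_j)$, this becomes
$$R_\ell=\Omega(\Delta_j^\ell,T^{\ell+1})-\Omega(T^\ell,\Delta_j^\ell)-\Omega(\lambda_i^\ell-\lambda_j^\ell,\Delta_i^\ell-\Delta_j^\ell). \tag{12}$$

Let $M_\ell=m_\ell(i)+m_\ell(j)+m_{\ell+1}(i)+m_{\ell+1}(j)$. Lemma 3 gives $\sum_\ell M_\ell\le24\ln n$. By (9), both $\|\Delta_i^\ell\|_W$ and $\|\Delta_j^\ell\|_W$ are $\lesssim r_\ell\sqrt{M_\ell}$.

*Step 3: coarse scales, $r_\ell\ge\rho$.* The bounds (10) hold on the segment from $y_j$ to $y_i$, at both levels $\ell$ and $\ell+1$. Hence
$$\|T^\ell\|_W,\ \|T^{\ell+1}\|_W\lesssim\sqrt{M_\ell}\,\rho^2/r_\ell,\qquad\|\lambda_i^\ell-\lambda_j^\ell\|_W,\ \|\Delta_i^\ell-\Delta_j^\ell\|_W\lesssim\sqrt{M_\ell}\,\rho.$$
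By (12), $|R_\ell|\lesssim M_\ell\rho^2$. Moreover, $\|\Delta^\ell\|_W\lesssim r_\ell\sqrt{M_\ell}$ on the whole segment. Differentiating the definition of $u^\ell$ along the segment and using (10) gives $\|u_i^\ell-u_j^\ell\|\lesssim M_\ell\rho$.

*Step 4: fine scales, $r_\ell<\rho$.* Applying (10) at $y_i$ and at $y_j$ gives
$$\|u_i^\ell\|,\ \|u_j^\ell\|\lesssim r_\ell M_\ell\le\rho M_\ell.$$
By (9), the transport norm of $\lambda_i-\lambda_j$ is at most $\rho+2r_\ell\sqrt{M_\ell}$ at both levels. By (11) and $\sqrt{M_\ell}\le1+M_\ell$,
$$|R_\ell|\lesssim r_\ell\sqrt{M_\ell}\,\big(\rho+r_\ell\sqrt{M_\ell}\big)+r_\ell M_\ell\rho\lesssim M_\ell\rho^2+r_\ell\rho.$$

*Step 5: summation.* The fine radii sum to at most $2\rho$. Steps 3 and 4 therefore give $\|u_i-u_j\|\lesssim\rho\ln n$ and
$$|\beta_N-\beta_{-N}-(\psi_i-\psi_j)-\langle u_j,w\rangle|\lesssim\rho^2\ln n.$$
By (9), $\|\lambda_a^N-e_a\|_W\le2^{-N}\sqrt{6\ln n}$ for all $a$. The total variation bound for Gaussians gives $\|\lambda_i^{-N}-\lambda_j^{-N}\|_1\le2^{-N}\rho$. Hence $\beta_N\to\Omega(e_j,e_i-e_j)$ and $\beta_{-N}\to0$ as $N\to\infty$, whichever maps Lemma 3 provides. Choose $N$ so large that both errors are at most $\rho^2$ for every pair $i\ne j$. ∎

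## B.3 Proof of Lemma 1

The case $|Z|=1$ is trivial. Otherwise write $Z=\{x_1,\dots,x_n\}$, $g_i=g_{x_i}$ and $y_i=Gx_i$. The points $y_i$ are distinct by accuracy. Define
$$\Omega(e_a,e_b)=\langle g_a,x_b\rangle-\langle Gg_a,Gx_b\rangle.$$
Accuracy gives
$$|\Omega(e_a-e_b,e_{a'}-e_{b'})|\le\delta\|g_a-g_b\|\|x_{a'}-x_{b'}\|. \tag{13}$$
By (3), the right side is at most $4\delta\|y_a-y_b\|\|y_{a'}-y_{b'}\|$. Apply Lemma 4 to $\Omega/4\delta$ and multiply the resulting $\psi_i$ and $u_i$ by $4\delta$.

Put $v_i=\phi(x_i)-\psi_i$ and $h_i=Gg_i+u_i$. Then
$$v_i-v_j-\langle h_j,y_i-y_j\rangle-d_\phi(x_i,x_j)=\Omega(e_j,e_i-e_j)-(\psi_i-\psi_j)-\langle u_j,y_i-y_j\rangle.$$
Both requirements of Definition 4 now follow from Lemma 4 and $\|y_i-y_j\|^2\le2\|x_i-x_j\|^2$. ∎

## B.4 Proof of Theorem 1

(a) Let $\delta=c\varepsilon\mu/\ln n$. By (4), $G$ is $\delta$-accurate on $\mathcal X$ with probability at least $1-1/n$. Lemma 1 provides an $(\varepsilon\mu)$-correction, and Lemma 2 interpolates any such correction by an admissible $f$. Then
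$$|d_f(Gp,Gq)-d_\phi(p,q)|\le\varepsilon\mu\|p-q\|^2\le\varepsilon\, d_\phi(p,q).$$

(b) Let $\delta=c\varepsilon\sqrt{\mu/\kappa}/\ln n$. Again $G$ is $\delta$-accurate with probability at least $1-1/n$. Write $D_{ij}=d_\phi(x_i,x_j)$ and
$$z_i=(\sqrt\mu\,Gx_i,\ \kappa^{-1/2}Gg_i).$$
By (3), $\|z_i-z_j\|^2\le4D_{ij}$. The right side of (13) is at most $2\delta\sqrt{\kappa/\mu}\,\|z_a-z_b\|\|z_{a'}-z_{b'}\|$.

Apply Lemma 4 to the points $z_i$. For small $c$, it gives $\psi_i$ and $u_i=(u_i',u_i'')$ with
$$|\Omega(e_j,e_i-e_j)-(\psi_i-\psi_j)-\langle u_j,z_i-z_j\rangle|\le\varepsilon D_{ij},\qquad\|u_i-u_j\|\le\tfrac12\sqrt{D_{ij}}.$$
Set $y_i=\Pi(x_i)$, $v_i=\phi(x_i)-\psi_i$ and $h_i=(Gg_i+\sqrt\mu\,u_i',\ u_i'')$. Then
$$\langle h_j,y_i-y_j\rangle=\langle Gg_j,G(x_i-x_j)\rangle+\langle u_j,z_i-z_j\rangle,$$
so $|E_{ij}-D_{ij}|\le\varepsilon D_{ij}$. We also have $\mu\|y_i-y_j\|^2\le\|z_i-z_j\|^2$ and $\|h_i-h_j\|\le\sqrt{2\kappa D_{ij}}+\|u_i-u_j\|$. Thus (7) holds, and Lemma 2 completes the proof. ∎

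# C HARD AND SOFT CLUSTERING

Put $\gamma=c\varepsilon\mu/\kappa$ for a sufficiently small $c$. Let $B\subseteq\operatorname{conv}\mathcal X$ be an optimal set of at most $k$ centers for Euclidean K-Means. Let $b_i$ be the center closest to $x_i$, and put
$$V_0=\sum_i\|x_i-b_i\|^2,\qquad V(\eta)=\sum_{i,j}\eta_{ij}\|x_i-c_j\|^2.$$
Every assignment satisfies $V_0\le V(\eta)\le\mathrm{cost}_\phi(\mathcal X,\eta)/\mu$.

## C.1 Landmarks

For $b\in B$ and $\ell\in\mathbb Z$, the *ring* with center $b$ and radius $\rho_R=2^\ell$ is
$$R=\{i:\ b_i=b,\ 2^{\ell-1}<\|x_i-b\|\le2^\ell\}.$$
Then $\sum_R|R|\rho_R^2\le4V_0$. Put $\tau=\gamma/k^2$. Call a ring *heavy* if $|R|\rho_R^2>\tau V_0$, and *light* otherwise. There are at most $4/\tau$ heavy rings.

From each heavy ring $R$, draw a sample $\hat R$ of $s=\lceil(k/\gamma)^2\rceil$ independent uniform indices, independently of $G$. Let $Y$ consist of $B$ and the sampled points. The set $\Lambda$ of *landmarks* consists of all averages of $\lceil1/\gamma\rceil$ points of $Y$, with repetition allowed. Thus $Y\subseteq\Lambda\subseteq\mathcal K$ and
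$$\ln(|\Lambda|+1)\le L:=C\gamma^{-1}\ln(k/\gamma).$$

Put $\delta=c\gamma/L$. The hypothesis of Theorem 2 gives $t\ge CL/\delta^2$. Call $i$ *good* if $G$ is $\delta$-accurate on $\Lambda\cup\{x_i\}$, and *bad* otherwise. By (4), each $i$ is bad with probability at most $\gamma^4$.

We will work in both spaces at once, so write $\hat x=(x,Gx)$ and $\omega_i=\|\hat x_i-\hat b_i\|^2$. Define
$$\zeta_i=\begin{cases}\hat x_i-\hat b_i&\text{if }\|G(x_i-b_i)\|\le2\|x_i-b_i\|,\\0&\text{otherwise.}\end{cases}$$
The second case occurs only for bad $i$. The vectors $\zeta_i$ do not depend on the samples, and $\|\zeta_i\|\le3\rho_R$ for $i\in R$. For a heavy ring, put
$$\Phi_R=\sup_{\|w\|\le1,\ |\theta|\le3\rho_R}\Big[\frac1{|R|}\sum_{i\in R}(\langle w,\zeta_i\rangle-\theta)_+-\frac1s\sum_{i\in\hat R}(\langle w,\zeta_i\rangle-\theta)_+\Big]\ge0.$$
Symmetrization and the contraction inequality for Rademacher averages give $\mathbb E\Phi_R\le12\rho_R/\sqrt s$. Cauchy–Schwarz gives $\mathbb E[\omega_i\mathbf 1_{i\text{ bad}}]\lesssim\gamma^2\|x_i-b_i\|^2$. By (4) and Markov's inequality, with probability at least $0.9$,
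$$G\text{ is }\delta\text{-accurate on }\Lambda,\qquad\sum_{i\text{ bad}}\omega_i\lesssim\gamma^2V_0,\qquad\sum_{R\text{ heavy}}|R|\rho_R\Phi_R\lesssim\frac{\gamma V_0}k. \tag{14}$$
We assume (14) from now on.

**Lemma 5** *For every assignment $\eta$ there are landmarks $a_1,\dots,a_k$ with*
$$\sum_jn_j\big(\|c_j-a_j\|^2+\|G(c_j-a_j)\|^2\big)\lesssim\gamma V(\eta).$$

**Proof** View cluster $j$ as a measure with mass $\eta_{ij}$ at $\hat x_i$. Its mean is $\hat c_j$. We move this measure onto $\{\hat y:y\in Y\}$ in three steps. For each step, we show that the resulting shifts $\sigma_j$ of the means satisfy $\sum_jn_j\|\sigma_j\|^2\lesssim\gamma V_0$.

*Truncation.* Move $\hat x_i$ to $\hat b_i+\zeta_i$. By Jensen's inequality, $\sum_jn_j\|\sigma_j\|^2\le\sum_{i\text{ bad}}\omega_i$, and (14) applies.

*Light rings.* Move the mass of each light ring to its center. Let $n_{jR}=\sum_{i\in R}\eta_{ij}$, and let $n_{jb}$ be the total of $n_{jR}$ over the light rings with center $b$. For these rings,
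$$\sum_Rn_{jR}\,\rho_R\le\sum_{\ell\in\mathbb Z}\min\{n_{jb}2^\ell,\ \tau V_02^{-\ell}\}\lesssim\sqrt{n_{jb}\tau V_0}.$$
Summing over $b$ gives $n_j\|\sigma_j\|\lesssim\sqrt{kn_j\tau V_0}$. Hence $\sum_jn_j\|\sigma_j\|^2\lesssim k^2\tau V_0=\gamma V_0$.

*Heavy rings.* Suppose $n_{jR}>0$. Let $e$ be the distance from $n_{jR}^{-1}\sum_{i\in R}\eta_{ij}\zeta_i$ to the convex hull of $\{\zeta_i:i\in\hat R\}$. If $e>0$, let $w$ be the unit vector pointing from the nearest point of the hull to this mean, and let $\theta=\max_{i\in\hat R}\langle w,\zeta_i\rangle$. Then
$$n_{jR}\,e=\sum_{i\in R}\eta_{ij}(\langle w,\zeta_i\rangle-\theta)\le|R|\Phi_R.$$
Since $e\le6\rho_R$, it follows that $n_{jR}e^2\le6|R|\rho_R\Phi_R$.

Redistribute the mass $n_{jR}$ over the sample so that its mean is this nearest point. Sampled points are landmarks, so they were not truncated. Jensen's inequality over the rings, summation over $j$ and (14) give the required bound.

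After normalization, we obtain a distribution $\nu_j$ on $Y$. In the original space, the mass at $x_i$ has moved by at most $3\|x_i-b_i\|$. Therefore
$$\sum_jn_j\operatorname{Var}(\nu_j)\lesssim V(\eta)+V_0\lesssim V(\eta).$$
A variance is half of a mean squared pairwise distance, and $G$ is accurate on $Y$. So the same bound holds after the map $y\mapsto\hat y$.

Let $a_j$ be the average of $\lceil1/\gamma\rceil$ independent draws from $\nu_j$. Then $\mathbb E\sum_jn_j\|\hat c_j-\hat a_j\|^2\lesssim\gamma V(\eta)$, so some outcome satisfies the claim. ∎

## C.2 Choosing the generator

**Lemma 6** *There is an admissible $f$ such that, for every assignment $\eta$ and all landmarks $a_1,\dots,a_k$,*
$$\Big|\sum_{i,j}\eta_{ij}\big(d_f(Gx_i,Ga_j)-d_\phi(x_i,a_j)\big)\Big|\lesssim\gamma\sum_{i,j}\eta_{ij}\|x_i-a_j\|^2+\gamma V_0.$$

**Proof** Lemma 1 gives a $\gamma$-correction on $\Lambda$. Let $f^-$ and $f^+$ be its extreme interpolants from Lemma 2. Write
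$$\mathrm{err}(p,q)=v_p-v_q-\langle h_q,G(p-q)\rangle-d_\phi(p,q).$$

*Extension to one good point.* Let $x=x_i$ be good and let $a$ be its nearest landmark. Define
$$u_x=u_a,\qquad h_x=Gg_x+u_x,\qquad v_x=v_a+\langle h_a,G(x-a)\rangle+d_\phi(x,a),$$
so that $\mathrm{err}(x,a)=0$. For $p,q\in\Lambda\cup\{x\}$, the expansion behind (1) gives
$$\mathrm{err}(p,q)=\mathrm{err}(p,a)+\mathrm{err}(a,q)+\big[\langle h_a-h_q,G(p-a)\rangle-\langle g_a-g_q,p-a\rangle\big].$$
By accuracy, (3) and $\|u_a-u_q\|\le\gamma\|a-q\|$, the bracket has absolute value $\lesssim\gamma\|a-q\|\|p-a\|$. Taking $p=q=x$ shows that $|\mathrm{err}(a,x)|\lesssim\gamma\|x-a\|^2$.

Every landmark $q$ satisfies $\|x-a\|\le\|x-q\|$ and $\|a-q\|\le2\|x-q\|$. Hence
$$|\mathrm{err}(x,q)|+|\mathrm{err}(q,x)|\lesssim\gamma\|x-q\|^2,\qquad\|u_x-u_q\|\le2\gamma\|x-q\|. \tag{15}$$
We have thus extended the correction to an $\mathcal O(\gamma)$-correction on $\Lambda\cup\{x\}$. Since $\gamma$ is a small multiple of $\mu$, Lemma 2 provides an admissible interpolant for it. This function also interpolates the data on $\Lambda$, so
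$$f^-(Gx)\le v_x\le f^+(Gx).$$

*Choice of $f$.* The last inequality holds for every good point. Some convex combination $f$ of $f^-$ and $f^+$ therefore satisfies
$$\sum_{i\text{ good}}\big(f(Gx_i)-v_{x_i}\big)=0.$$
For good $i$ and $q\in\Lambda$,
$$d_f(Gx_i,Gq)-d_\phi(x_i,q)=\mathrm{err}(x_i,q)+\big(f(Gx_i)-v_{x_i}\big).$$
The rows of $\eta$ sum to one, so the last terms cancel in the weighted sum. The error terms are bounded by (15).

*Bad points.* Apply (1) in both spaces with the landmark $b_i$ as the intermediate point. Both $\|g_{b_i}-g_q\|$ and $\|h_{b_i}-h_q\|$ are $\lesssim\|b_i-q\|$. Using $\kappa\le1/\gamma$, we obtain
$$|d_f(Gx_i,Gq)-d_\phi(x_i,q)|\lesssim\kappa\omega_i+\gamma\|b_i-q\|^2+\|b_i-q\|\sqrt{\omega_i}\lesssim\gamma\|x_i-q\|^2+\omega_i/\gamma.$$
By (14), the terms $\omega_i/\gamma$ sum to $\mathcal O(\gamma V_0)$ over the bad points. ∎

## C.3 Proof of Theorem 2

Let $f$ be as in Lemma 6. Given $\eta$, take the landmarks of Lemma 5. By (2) for the squared Euclidean distance,
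$$\sum_{i,j}\eta_{ij}\|x_i-a_j\|^2\lesssim V(\eta).$$
Since $G$ is linear, the centroids of the projected clusters are $Gc_j$. Applying (2) in both spaces gives
$$\mathrm{cost}_\phi(\mathcal X,\eta)=\sum_{i,j}\eta_{ij}\,d_\phi(x_i,a_j)-\sum_jn_j\,d_\phi(c_j,a_j),$$
$$\mathrm{cost}_f(G\mathcal X,\eta)=\sum_{i,j}\eta_{ij}\,d_f(Gx_i,Ga_j)-\sum_jn_j\,d_f(Gc_j,Ga_j).$$
The first sums differ by $\mathcal O(\gamma V(\eta))$ by Lemma 6. The second sums are $\mathcal O(\kappa\gamma V(\eta))$ by Lemma 5 and admissibility. The total difference is at most $C(\kappa\gamma/\mu)\,\mathrm{cost}_\phi(\mathcal X,\eta)$, which is at most $\varepsilon\,\mathrm{cost}_\phi(\mathcal X,\eta)$ by the choice of $\gamma$. ∎

# D PROOF OF THEOREM 3

Let $y_i,z_j\in\mathbb R^t$, let $f$ be any generator, and let $\theta\in\mathbb R$. Then
$$d_f(y_i,z_j)-\theta=f(y_i)-\langle\nabla f(z_j),y_i\rangle+\big(\langle\nabla f(z_j),z_j\rangle-f(z_j)-\theta\big).$$
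The matrix with these entries therefore has rank at most $t+2$.

(a) We use the following theorem of Alon (2009). Suppose an $n\times n$ matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $\alpha$ in absolute value, where $1/(2\sqrt n)\le\alpha<1/4$. Then its rank is at least $c\log n/(\alpha^2\log(1/\alpha))$.

Consider the generator
$$\phi(x)=\sum_{l=1}^n\big(\min(x_l,0)^2+\mu\max(x_l,0)^2\big),$$
whose divergence is $\mu$-similar on $\mathbb R^n$. Let $p_i=\mu^{-1/2}e_i$ and $q_j=-e_j$. Direct computation gives
$$d_\phi(p_i,q_j)=2\quad(i\ne j),\qquad d_\phi(p_i,q_i)=2+2\mu^{-1/2}.$$
If (5) holds, the matrix with entries $\frac{\sqrt\mu}{2}\big(d_f(\Pi(p_i),\Pi(q_j))-2\big)$ has diagonal entries at least $1-2\varepsilon\ge1/2$. Its off-diagonal entries are at most $\varepsilon\sqrt\mu$ in absolute value. Alon's theorem with $\alpha=\varepsilon\sqrt\mu$ proves the claim.

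(b) By Alon, Frankl and Rödl (1985), there is a matrix $S\in\{\pm1\}^{n\times n}$ such that every real matrix with sign pattern $S$ has rank $\Omega(n)$.

Let $p_i$ have coordinate $i$ equal to $1$ and all other coordinates equal to $n^{-2}$. Let coordinate $l$ of $q_j$ be $n^{-2}$ if $S_{lj}=1$, and $n^{-1}$ otherwise. For the relative entropy $d_\phi(p,q)=\sum_l(p_l\ln(p_l/q_l)-p_l+q_l)$, each coordinate $l\ne i$ contributes at most $1/n$ to $d_\phi(p_i,q_j)$. Hence
$$d_\phi(p_i,q_j)=\begin{cases}2\ln n+\mathcal O(1)&\text{if }S_{ij}=1,\\ \ln n+\mathcal O(1)&\text{if }S_{ij}=-1.\end{cases}$$
For large $n$, (5) implies that the matrix with entries $d_f(\Pi(p_i),\Pi(q_j))-1.4\ln n$ has sign pattern $S$. Thus $t+2=\Omega(n)$. ∎
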